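# Dirichlet mixture model for multivariate extremes: the number of components needed in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite Dirichlet mixtures are weakly dense among the angular measures of multivariate extremes, whatever the dimension $d$. We study how their size must grow as $d\to\infty$, when the target is a standard exchangeable model with fixed dependence parameter and the error is measured in total variation. For the logistic model with parameter $\alpha\in(0,1)$, the number of components needed to reach any fixed error in $(0,1)$ eventually lies between $(\log d)^{(1+\alpha)d/2}$ and $8^d(\log d)^{(1+\alpha)d/2}$. For the exchangeable Hüsler–Reiss model with variogram $2\sigma^2$, its $d$-th root has the exact order $(be^b)^{1/2}$, where $b=\sigma\sqrt{2\log d}$. The necessary concentration parameters are also identified up to constant factors. For angular measures generated by i.i.d. variables satisfying mild integrability conditions, exponentially many components suffice if and only if the generator is a mixture of gamma laws with a common scale. Super-exponential lower bounds on the sample size needed for posterior concentration follow for the first two models, under a class of priors that includes Sabourin and Naveau's.

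*Keywords:* multivariate extremes, Dirichlet mixtures, lower bounds, high dimension, channel resolvability

## 1. Introduction

The dependence between the extremes of $d$ variables is described by an angular measure on the unit simplex, and no parametric family contains all such measures. Boldi and Davison (2007) proposed to model them by finite Dirichlet mixtures, and showed that these are weakly dense. Sabourin and Naveau (2014) removed the moment constraint by a change of parameters, proved weak posterior consistency on the Kullback–Leibler (KL) closure of the model, and fitted it up to dimension five. They left greater dimensions untested, expecting that much more data would be required. A better parametrization or sampler cannot reduce the number of components that the target itself demands. This number therefore limits how far their approach can be extended.

The approximation and consistency results that we know of for this type of model concern a fixed dimension. They include Wu and Ghosal (2008) and Rousseau (2010) for Bernstein and beta mixtures, and Padoan and Rizzelli (2022) for angular measures. Lower bounds on the number of components have been obtained for Gaussian mixtures, by moment methods, by Ma et al. (2024). For Dirichlet mixtures, each component has its own concentration and the representation is not unique (Nguyen and Gupta, 2026). We are not aware of any previous lower bound, in terms of $d$, for a standard extreme value model.

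One might expect a one-parameter exchangeable model to need few components, or at worst exponentially many. We show that the logistic and Hüsler–Reiss models need more than $C^d$ for every $C$, and we find the exact order of the $d$-th root of this number. The reason is that a Dirichlet vector is built from gamma variables sharing *one* scale. The smallest coordinates of the angle force this scale to vanish as $d$ grows. Each useful component is then narrow in all $d$ directions, including those where no such precision is needed.

Two tools are borrowed from other fields. Counting the components that reproduce a product distribution is the channel resolvability problem of Wyner (1975) and Han and Verdú (1993), and our volume and random selection arguments follow theirs. Our gamma mixtures are built from a saddle point representation, as in Hayman (1956) and in the analytic de-Poissonization of Jacquet and Szpankowski (1998). What is new is the determination of the critical scale, which amounts to letting the channel vary with the dimension and from one component to another.

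Notations are set in section 2 and the results are stated in section 3. Section 4 presents the four lemmas on which they rest, and section 5 discusses their scope. The proofs are gathered in the appendices.

## 2. Background and notations

### 2.1. Dirichlet mixtures

For a vector $\mathbf x$ with non-negative entries, $|\mathbf x|$ is their sum and $\sqrt{\mathbf x}$ is taken coordinate-wise. The unit simplex is $\mathbf S_d$, the Euclidean norm is $\|\cdot\|$, and $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. Throughout, $L=\log d$ and limits are taken as $d\to\infty$.

Let $G_a$ be a gamma variable with shape $a$ and unit scale. For $\mathbf a\in(0,\infty)^d$, $\mathrm{Dir}_{\mathbf a}$ is the law of $\mathbf G/|\mathbf G|$, where $\mathbf G=(G_{a_1},\dots,G_{a_d})$ has independent entries. Its *concentration* is $\nu=|\mathbf a|$ and its mean is $\mathbf a/\nu$. A *Dirichlet mixture* is a measure $Q=\int\mathrm{Dir}_{\mathbf a}\,\Xi(\mathrm d\mathbf a)$, where $\Xi$ is a probability measure. It has $k$ components if $\Xi$ has $k$ support points. It is *admissible* if

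$$\int w_i\,\mathrm dQ(\mathbf w)=1/d,\qquad i=1,\dots,d. \tag{1}$$

The parametrization of Sabourin and Naveau (2014) covers the admissible finite mixtures, apart from a nowhere dense set of degenerate configurations. An arbitrarily small perturbation avoids that set, so it plays no role here.

### 2.2. Angular measures with independent generators

A *generator* is a positive random variable $Z$, with a density $f$ not depending on $d$, such that

$$m=\mathbb EZ<\infty,\qquad \mathbb E|\log Z|<\infty,\qquad \mathbb E|\log f(Z)|<\infty. \tag{2}$$

If $\mathbf Z$ consists of $d$ independent copies of $Z$, then

$$H_d(B)=\mathbb E\Big[\frac{|\mathbf Z|}{dm}\,\mathbf 1\{\mathbf Z/|\mathbf Z|\in B\}\Big]$$

is the angular measure with stable tail dependence function $\mathbb E\max_i(x_iZ_i)/m$ (see *e.g.* Segers, 2012). Our two main examples are the following.

- The *logistic* model with parameter $\alpha\in(0,1)$ has $P(Z\le z)=\exp(-z^{-\beta})$, with $\beta=1/\alpha$ and $m=\Gamma(1-\alpha)$.
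- The *exchangeable Hüsler–Reiss* model with variogram $2\sigma^2$ has $\log Z\sim N(0,\sigma^2)$ and $m=e^{\sigma^2/2}$.

Let $P_d$ be the law of $\mathbf Z/|\mathbf Z|$. By the law of large numbers in $L^1$, $\mathrm{TV}(H_d,P_d)\to0$, so that either measure may be used in the proofs. We denote by $\varphi=e^\psi$ the density of $\log Z$, and we set

$$\kappa=(2\pi e)^{-1/2}\exp\big\{-\mathbb E\log f(Z)-\tfrac12\mathbb E\log Z\big\}. \tag{3}$$

For the Hüsler–Reiss generator, $\kappa=\sigma$. For the logistic one, $\mathbb E\log Z=\alpha\gamma$ and $-\mathbb E\log f(Z)=1+(1+\alpha)\gamma+\log\alpha$, where $\gamma$ is Euler's constant. Hence $\kappa=\alpha C_\alpha$, with

$$C_\alpha=\sqrt{e/(2\pi)}\;e^{\gamma(1+\alpha/2)}\in(1.17,\,1.57).$$

For $\varepsilon\in(0,1)$, let $K_d(\varepsilon)$ be the least number of components of an admissible mixture $Q$ with $\mathrm{TV}(Q,H_d)\le\varepsilon$.

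## 3. Size of the approximating mixtures

### 3.1. A criterion for exponential growth

Say that $Z$ is a *gamma shape mixture* if it has the law of $sG_\xi$, for a constant $s>0$ and a random shape $\xi>0$.

**Proposition 1.** *Let $Z$ satisfy (2) and let $\varepsilon\in(0,1)$. If $Z$ is a gamma shape mixture, then $\limsup K_d(\varepsilon)^{1/d}<\infty$. Otherwise, $K_d(\varepsilon)^{1/d}\to\infty$.*

For a gamma shape mixture, $\varphi(y)\exp(e^y/s)$ is a mixture of exponential functions, so that $\psi(y)+e^y/s$ is convex. In both examples this fails as $y\to-\infty$, for every $s$. It also fails for the Weibull generator of the negative logistic model, unless the Weibull shape equals one. All these models thus need super-exponentially many components.

### 3.2. The logistic and Hüsler–Reiss models

Say that a mixture has *size at most $(k,\nu)$* if the restriction of $\Xi$ to $\{|\mathbf a|>\nu\}$ is carried by at most $k$ points. This includes every mixture with at most $k$ components. It also includes every mixture, finite or not, whose concentrations are at most $\nu$. The lower bounds below do not require (1).

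**Proposition 2.** *For the logistic model with fixed $\alpha\in(0,1)$, set*

$$r_d=C_\alpha(\log d)^{(1+\alpha)/2},\qquad \nu_d=\alpha^{-2}\,\Gamma(1-\alpha)\,d\,(\log d)^{1+\alpha}.$$

*(i) For every $\theta\in(0,1)$, any mixtures $Q_d$ of size at most $((\theta r_d)^d,\theta\nu_d)$ satisfy $\mathrm{TV}(Q_d,H_d)\to1$.*

*(ii) There are admissible mixtures $Q_d$ such that $\mathrm{TV}(Q_d,H_d)\to0$ and which, for large $d$, have at most $(5r_d)^d$ components, all with concentration at most $8\nu_d$.*

Since $1<C_\alpha<8/5$, it follows that for every $\varepsilon\in(0,1)$ and all large $d$,

$$(\log d)^{(1+\alpha)d/2}\le K_d(\varepsilon)\le 8^d(\log d)^{(1+\alpha)d/2}.$$

**Proposition 3.** *For the exchangeable Hüsler–Reiss model with fixed $\sigma>0$, set $b=\sigma\sqrt{2\log d}$ and*

$$r_d=(be^b)^{1/2},\qquad \nu_d=\sigma^{-2}e^{\sigma^2/2}\,d\,be^b .$$

*(i) There is an absolute constant $\theta_0>0$ such that, for every $\theta\in(0,\theta_0)$, any mixtures $Q_d$ of size at most $((\theta r_d)^d,\theta\nu_d)$ satisfy $\mathrm{TV}(Q_d,H_d)\to1$.*

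*(ii) There are admissible mixtures $Q_d$ such that $\mathrm{TV}(Q_d,H_d)\to0$ and which, for large $d$, have at most $(7r_d)^d$ components, all with concentration at most $17\nu_d$.*

In particular, $\log K_d(\varepsilon)\sim\sigma d\sqrt{(\log d)/2}$. In both propositions,

$$r_d=\kappa\sqrt{\nu_d/(dm)}. \tag{4}$$

Because $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, the KL divergence between $H_d$ and the mixtures in (i) tends to infinity.

### 3.3. Consequences for the posterior

Let $\pi_d$ be priors on the admissible finite mixtures such that, for constants $c,C>0$ and all $d,j$,

$$\pi_d(k>j)\le Ce^{-cj},\qquad \pi_d(k=1,\ 1\le\nu\le2)\ge e^{-Cd}. \tag{5}$$

The prior of Sabourin and Naveau (2014, section 3.2) has a geometric $k$ and log-normal concentrations. With fixed hyper-parameters it satisfies (5), either untruncated or under any truncation that keeps $[1,2]$ in the range of $\nu$.

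**Corollary 1.** *Consider the setting of Proposition 2 with $\theta<1$, or that of Proposition 3 with $\theta<\theta_0$. Assume (5), and let $\mathbf W_{1:n}$ be an i.i.d. sample from $H_d$ with $1\le n\le(\theta r_d)^d$. Then, for every $\varepsilon<1$,*

$$\pi_d\big(Q:\mathrm{TV}(Q,H_d)\le\varepsilon\mid\mathbf W_{1:n}\big)\to0\quad\text{in probability.}$$

Thus, after $(\log d)^{(1+\alpha)d/2}$ exact observations from a one-parameter logistic model, a posterior draw is still asymptotically singular to the truth.

## 4. The common scale of a Dirichlet component

### 4.1. Lower bounds

Under $P_d$, the rescaled coordinates $dmW_i$ are close to the $Z_i$. Under $\mathrm{Dir}_{\mathbf a}$ with large concentration, they are close to $s_{\mathbf a}G_{a_i}$, where

$$s_{\mathbf a}=dm/|\mathbf a|$$

is the *scale* of the component. We compare the expected numbers of coordinates below a given level,

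$$M_0(y)=d\,P(\log Z\le y),\qquad M_{\mathbf a}(y)=\sum_{i=1}^dP\big(\log(s_{\mathbf a}G_{a_i})\le y\big).$$

Fix $\delta=\delta_d\to0$ such that $\delta\ge d^{-1/5}$ and $P(|\log(|\mathbf Z|/(dm))|>\delta)\to0$. In our two examples, $Z$ has a finite moment of order greater than one. By the Marcinkiewicz–Zygmund law we may then take $\delta=d^{-c}$ for some $c>0$, and we do so. Call $\mathbf a$ *compatible* if

$$\sqrt{M_0(y-2\delta)}-2L\le\sqrt{M_{\mathbf a}(y)}\le\sqrt{M_0(y+2\delta)}+2L\qquad\text{for all }y\in\mathbb R. \tag{6}$$

A single test rejects all the other components.

**Lemma 1.** *There are sets $E_d\subset\mathbf S_d$ such that $P_d(E_d)\to1$ and $\sup\{\mathrm{Dir}_{\mathbf a}(E_d):\mathbf a\text{ not compatible}\}\to0$.*

An upper bound on the scale of the compatible components then gives a lower bound on their number.

**Lemma 2.** *Let $\theta\in(0,1)$. Suppose that, for large $d$, $s_d\in[1/d,1]$ and every compatible $\mathbf a$ has $s_{\mathbf a}\le s_d$. If the mixing measure of $Q_d$, restricted to the compatible parameters, is carried by at most $(\theta\kappa/\sqrt{s_d})^d$ points, then $\mathrm{TV}(Q_d,H_d)\to1$.*

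### 4.2. Upper bounds

Conversely, a univariate approximation with error $o(1/d)$ produces a mixture of nearly that size.

**Lemma 3.** *Let $s_d>0$ with $\bar s=\limsup s_d<\infty$, and let $\eta>0$. Suppose that, for some random shapes $\xi_d>0$, the laws of $s_dG_{\xi_d}$ and $Z$ are at total variation distance $o(1/d)$. Set*

$$B_d=(1+\eta)\,\kappa\sqrt{e/s_d}\,\exp\mathbb E\log\big(1+\sqrt{\bar s/Z}\big).$$

*Then there are admissible mixtures $Q_d$ with at most $d\lceil B_d^d\rceil$ components, all with concentration at most $(1+\eta)dm/s_d$, such that $\mathrm{TV}(Q_d,H_d)\to0$.*

The scales of interest decrease more slowly than any power of $d$. An error of order $s_d^j$, for fixed $j$, would therefore not be enough. The last lemma provides an error that depends only on the lower tail of $Z$.

**Lemma 4.** *There is an absolute constant $C$ and, for each $B\ge0$, a number $T(B)\ge2$, with the following property. Suppose that $\psi$ extends to an entire function. Let $s>0$, $y_0\in\mathbb R$, $t(y)=e^y/s$, $t_0=t(y_0)$ and $\lambda_0=\psi'(y_0)$. Assume that $t_0\ge T(B)$, that $\lambda_0\ge0$, and that for $\zeta=y+i\omega$ with $y\ge y_0$ and $|\omega|\le\pi$,*

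$$|\psi'(\zeta)|\le t(y)/5,\qquad|\psi''(\zeta)|\le t(y)/5,\qquad|\psi'''(\zeta)|\le B\,t(y). \tag{7}$$

*Then, for some random positive integer $\xi$, the total variation distance between the laws of $sG_\xi$ and $Z$ is at most*

$$P(\log Z\le y_0)+C\,\varphi(y_0)\exp\{\lambda_0^2/(2t_0)\}. \tag{8}$$

## 5. Discussion

The bounds of Propositions 1–3 are properties of the Dirichlet kernel, so that no re-parametrization can improve them. Corollary 1 concerns the exact posterior, so that no better sampler can avoid it. The proofs locate the difficulty in the common scale, which suggests looking for kernels with one scale per coordinate.

Several restrictions should be kept in mind. The results are asymptotic in $d$, and do not conflict with the good fits reported in dimension five. They concern total variation and KL divergence, while a given exceedance probability may be approximated with far fewer components. The constants in the upper and lower bounds for $K_d(\varepsilon)^{1/d}$ do not match, and differ by a factor of five in the logistic case. Finally, Corollary 1 is about posterior draws. The posterior predictive is covered by part (i) of Propositions 2 and 3 when the concentrations are truncated at $\theta\nu_d$, whatever the sample size. We make no claim about it otherwise.

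## Appendix A. Proofs of Lemmas 1 and 2

From $\log x\le x-1$, we get

$$p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2\qquad(p\ge0,\ q>0). \tag{A.1}$$

By (A.1) and Chernoff's bound, a sum $N$ of independent Bernoulli variables with mean $M$ satisfies

$$P\big(|\sqrt N-\sqrt M|\ge x\big)\le2e^{-x^2}. \tag{A.2}$$

*Proof of Lemma 1.* For a positive vector $\mathbf x$, let $N_{\mathbf x}(y)=\#\{i:\log x_i\le y\}$. Let $E_d$ be the set of interior points $\mathbf w$ such that

$$\sqrt{M_0(y-\delta)}-L\le\sqrt{N_{dm\mathbf w}(y)}\le\sqrt{M_0(y+\delta)}+L\qquad\text{for all }y.$$

Apply (A.2) to $N_{\mathbf Z}$, with $x=L-1$, at points where $M_0$ takes the values $1,\dots,d-1$. By monotonicity, $\sup_y|\sqrt{N_{\mathbf Z}}-\sqrt{M_0}|\le L$ with probability at least $1-2de^{-(L-1)^2}$. Passing from $\mathbf Z$ to $dm\mathbf Z/|\mathbf Z|$ shifts the logarithms by at most $\delta$, with probability tending to one. Thus $P_d(E_d)\to1$.

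Now let $\mathbf a$ violate (6) at some $y$, and put $\nu=|\mathbf a|$ and $\mathbf W=\mathbf G/|\mathbf G|$.

*Case $\nu>\sqrt d$.* We have $dm\mathbf W=s_{\mathbf a}\mathbf G\,\nu/|\mathbf G|$. By Chebyshev's inequality, $|\log(|\mathbf G|/\nu)|\le\delta$ outside an event of probability at most $4/(\delta^2\nu)\le4d^{-1/10}$. If this bound holds and $\mathbf W\in E_d$, then

$$\sqrt{M_0(y-2\delta)}-L\le\sqrt{N_{s_{\mathbf a}\mathbf G}(y)}\le\sqrt{M_0(y+2\delta)}+L.$$

The middle term then differs from $\sqrt{M_{\mathbf a}(y)}$ by more than $L$. By (A.2), $\mathrm{Dir}_{\mathbf a}(E_d)\le4d^{-1/10}+2e^{-L^2}$.

*Case $\nu\le\sqrt d$.* Choose $y'$ such that $P(\log Z\le y'+1)\le1/4$. For large $d$, every $\mathbf w\in E_d$ has at least $d/2$ coordinates with $dw_i>e^{y'}/m$. Hence

$$U(\mathbf w):=\sum_i\{1-(1-w_i)^d\}\ge cd\quad\text{on }E_d,$$

for a constant $c>0$. On the other hand, $\mathbb EU(\mathbf W)$ is the expected number of distinct colours in $d$ draws from a Pólya urn with initial composition $\mathbf a$. Draw $j+1$ gives a new colour with probability at most $\nu/(\nu+j)$, so that $\mathbb EU(\mathbf W)\le1+\sqrt d\,(1+L)=o(d)$. Markov's inequality concludes the proof. □

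*Proof of Lemma 2.* We use the classical inequality $\operatorname{Var}g(G_a)\le\mathbb E[G_a\,g'(G_a)^2]$, valid for all $a>0$ and continuously differentiable $g$ on $(0,\infty)$ with $g(G_a)$ square integrable (Cacoullos, 1982). With $c_i=\mathbb E\sqrt{G_{a_i}}$, it gives

$$\mathbb E(\sqrt{G_{a_i}}-c_i)^2\le\tfrac14,\qquad\operatorname{Var}\big[(\sqrt{G_{a_i}}-c_i)^2\big]\le\mathbb E(\sqrt{G_{a_i}}-c_i)^2\le\tfrac14.$$

Fix a small $\eta>0$ and let $\mathbf a$ be compatible, so that $\nu\ge dm/s_d\ge dm$. By Chebyshev's inequality, both $\|\sqrt{\mathbf G}-\mathbf c\|^2\le(1+\eta)d/4$ and $|\mathbf G|\ge(1-\eta)\nu$ hold with probability $1-O(1/d)$, uniformly in $\mathbf a$. Thus $\mathrm{Dir}_{\mathbf a}(V_{\mathbf a})\to1$ uniformly, where

$$V_{\mathbf a}=\{\mathbf w:\operatorname{dist}(\sqrt{\mathbf w},\mathbb R\mathbf c)\le\rho\},\qquad\rho^2=\frac{(1+\eta)s_d}{4(1-\eta)m}.$$

The density of $\sqrt Z$ is $f_1(x)=2xf(x^2)$. By (3), its entropy $h=-\mathbb E\log f_1(\sqrt Z)$ satisfies $e^h=\kappa\sqrt{\pi e/2}$. Put $R^2=(1+\eta)dm$. The event

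$$\mathcal T=\Big\{|\mathbf Z|\le R^2,\ \prod_if_1(\sqrt{Z_i})\le e^{-d(h-\eta)}\Big\}$$

has probability tending to one. If $\mathcal T$ occurs and $\mathbf Z/|\mathbf Z|\in V_{\mathbf a}$, then $\sqrt{\mathbf Z}$ lies in a fixed cylinder of length $2R$ and radius $\rho R$. A ball of radius $r$ in $\mathbb R^n$ has volume at most $(2\pi er^2/n)^{n/2}$. Using $s_d\ge1/d$, we obtain

$$P(\mathcal T,\ \mathbf Z/|\mathbf Z|\in V_{\mathbf a})\le e^{-d(h-\eta)}\,2R\Big(\frac{2\pi e\rho^2R^2}{d-1}\Big)^{(d-1)/2}\le Cd\Big(\frac{e^\eta(1+\eta)}{\sqrt{1-\eta}}\,\frac{\sqrt{s_d}}\kappa\Big)^d,$$

with $C$ independent of $d$ and $\mathbf a$.

Choose $\eta$ so that $\theta e^\eta(1+\eta)<\sqrt{1-\eta}$. The union $V$ of the sets $V_{\mathbf a}$, over the compatible components of $Q_d$, then has $P_d(V)\to0$. By Lemma 1, $P_d(E_d\setminus V)\to1$. Each component of $Q_d$, compatible or not, gives uniformly vanishing mass to $E_d\setminus V$. Hence $Q_d(E_d\setminus V)\to0$. □

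## Appendix B. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Stirling's bound $\Gamma(a)\ge\sqrt{2\pi}\,a^{a-1/2}e^{-a}$ and (A.1) give, for all $a,t>0$,

$$\frac{t^ae^{-t}}{\Gamma(a)}\le\sqrt{\frac a{2\pi}}\,e^{-(\sqrt a-\sqrt t)^2}\le\frac{\sqrt t+1}{\sqrt{2\pi}}.$$

Whatever $\mathbf a$, the density $g_{\mathbf a}$ of $s_d\mathbf G$ is therefore bounded by

$$\bar g(\mathbf z)=\prod_{i=1}^d\frac{1+\sqrt{s_d/z_i}}{\sqrt{2\pi s_dz_i}}.$$

Let $p=f^{\otimes d}$, $k=\lceil B_d^d\rceil$ and $D=\{\bar g\le kp/d\}$. In the numerators of $\bar g$, bound $s_d$ by a constant slightly larger than $\bar s$. The law of large numbers, (2) and (3) then show that $\int_Dp\to1$.

Let $\boldsymbol\xi$ consist of $d$ independent copies of $\xi_d$. By assumption, $\|\mathbb Eg_{\boldsymbol\xi}-p\|_1\to0$. In particular, with $\mathbf G$ having the random shapes $\boldsymbol\xi$, the event $s_d|\mathbf G|>(1+\eta/2)dm$ has vanishing probability. Given any value of $\boldsymbol\xi$ with $|\boldsymbol\xi|>(1+\eta)dm/s_d$, the same event has probability at least $1/2$ for large $d$, by Chebyshev's inequality. Consequently, $|\boldsymbol\xi|\le(1+\eta)dm/s_d$ with probability tending to one. Let $\Xi$ be the law of $\boldsymbol\xi$ conditioned on this event, and let $q=\int g_{\mathbf a}\,\Xi(\mathrm d\mathbf a)$. We still have $\|q-p\|_1\to0$.

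Draw $\mathbf a^1,\dots,\mathbf a^k$ independently from $\Xi$, and set $\hat q=k^{-1}\sum_jg_{\mathbf a^j}$. Since $\operatorname{Var}\hat q(\mathbf z)\le\bar g(\mathbf z)q(\mathbf z)/k$,

$$\mathbb E\int_D|\hat q-q|\le d^{-1/2}\int\sqrt{pq}\le d^{-1/2}.$$

For some realization, therefore,

$$\int(p-\hat q)_+\le\int_{D^c}p+\|p-q\|_1+d^{-1/2}\to0.$$

The map $\mathbf z\mapsto\mathbf z/|\mathbf z|$ sends $p$ to $P_d$ and $\hat q$ to $k^{-1}\sum_j\mathrm{Dir}_{\mathbf a^j}$. The latter mixture is thus at vanishing distance from $H_d$. Finally, average it over the $d$ cyclic shifts of the coordinates. This enforces (1) and leaves the concentrations unchanged. It does not increase the distance to $H_d$, because $H_d$ is exchangeable. □

*Proof of Lemma 4.* Put $\Phi(\zeta)=e^\zeta/s+\psi(\zeta)$ and $F=e^\Phi$. The density of $\log(sG_n)$ is proportional to $e^{ny-t(y)}$. We shall therefore approximate $F(y)=e^{t(y)}\varphi(y)$ by a series $\sum c_ne^{ny}$ with positive coefficients.

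*Bounds on $F$.* Let $x\ge y_0$. By (7), $\Phi'(x)$ and $\Phi''(x)$ lie in $[4t(x)/5,\,6t(x)/5]$. Since $\psi'(x)$ is real and $1-\cos\omega\ge2\omega^2/\pi^2$ on $[-\pi,\pi]$,

$$\operatorname{Re}\Phi(x+i\omega)-\Phi(x)\le\Big(\frac1{10}-\frac2{\pi^2}\Big)t(x)\,\omega^2\le-\frac{t(x)\,\omega^2}{10}. \tag{B.1}$$

Moreover, $\operatorname{Re}\Phi(x\pm i\pi)=-t(x)+\operatorname{Re}\psi(x\pm i\pi)$ is decreasing in $x$.

Let $\mathcal C(x)$ be the contour running from $+\infty-i\pi$ to $x-i\pi$, then up to $x+i\pi$, then to $+\infty+i\pi$. We have $|F|\le F(x)$ on $\mathcal C(x)$, and $|F|\le F(x)e^{-\pi^2t(x)/10}$ on its horizontal parts. Set $p=\Phi'(y_0)=t_0+\lambda_0$ and $n_0=\lceil p\rceil$. For integers $n\ge n_0$, define

$$c_n=\frac1{2\pi i}\int_{\mathcal C(x)}F(\zeta)e^{-n\zeta}\,\mathrm d\zeta.$$

By Cauchy's theorem, $c_n$ does not depend on $x\ge y_0$. It is real by symmetry.

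*Positivity.* Take $x\ge y_0$ such that $\Phi'(x)=n$, and write $t=t(x)$. Then

$$\frac{c_ne^{nx}}{F(x)}=\frac1{2\pi}\int_{-\pi}^\pi e^{\Phi(x+i\omega)-\Phi(x)-in\omega}\,\mathrm d\omega+O(e^{-\pi^2t/10}).$$

The exponent differs from $-\Phi''(x)\omega^2/2$ by at most $(B+1)t|\omega|^3/6$, and both have real part at most $-t\omega^2/10$. Replacing one by the other changes the integral by at most

$$\frac{(B+1)t}6\int_{\mathbb R}|\omega|^3e^{-t\omega^2/10}\,\mathrm d\omega=O\Big(\frac{B+1}t\Big).$$

The resulting Gaussian integral is at least $c/\sqrt t$, with $c>0$. All these constants are absolute and $t\ge t_0$. Hence $c_n>0$ for all $n\ge n_0$, provided $T(B)$ is large enough.

*Summation.* Fix a real $y\ne y_0$, and sum the geometric series on $\mathcal C(x)$ with $x>\max(y,y_0)$. The resulting integrand has a single pole in the strip $|\operatorname{Im}\zeta|\le\pi$, at $\zeta=y$, with residue $F(y)$. Moving the contour to $\mathcal C(y_0)$ yields

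$$\sum_{n\ge n_0}c_ne^{ny}=F(y)\mathbf 1_{y>y_0}+R(y),\qquad R(y)=\frac1{2\pi i}\int_{\mathcal C(y_0)}F(\zeta)\frac{e^{n_0(y-\zeta)}}{1-e^{y-\zeta}}\,\mathrm d\zeta.$$

Let $v=y-y_0$, and recall that $n_0-1\le p\le n_0$. At $\zeta=x\pm i\pi$, the fraction has modulus $e^{n_0(y-x)}/(1+e^{y-x})\le e^{p(y-x)}$. The horizontal parts thus contribute at most $F(y_0)e^{pv}$. At $\zeta=y_0+i\omega$, its modulus is at most $e^{pv}/|1-e^{-|v|+i\omega}|$. For $0\le r<1$, the mean of $|1-re^{i\omega}|^{-1}$ over $\omega$ is at most $(1-r^2)^{-1/2}$, by the Cauchy–Schwarz inequality and Parseval's identity. Altogether,

$$e^{-t(y)}|R(y)|\le2\varphi(y_0)\,\frac{\exp\{\lambda_0v-t_0(e^v-1-v)\}}{\sqrt{1-e^{-2|v|}}}.$$

For $v<0$, the exponent is at most $1+v$. For $v>0$, it is at most $\lambda_0^2/(2t_0)-(v-\lambda_0/t_0)^2/2$. The singularity at $v=0$ is integrable, so that

$$\int e^{-t(y)}|R(y)|\,\mathrm dy\le C\varphi(y_0)\,e^{\lambda_0^2/(2t_0)}.$$

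The function $\tilde\varphi(y)=e^{-t(y)}\sum_{n\ge n_0}c_ne^{ny}$ is thus a positive combination of the densities of the $\log(sG_n)$, and $\|\tilde\varphi-\varphi\|_1$ is bounded by (8). Normalizing $\tilde\varphi$ at most doubles this distance, and total variation is half the $L^1$ distance. □

## Appendix C. Proofs of Propositions 1–3

*Proof of Proposition 1.* If $Z$ is a gamma shape mixture, apply Lemma 3 with constant $s_d$.

For the converse, fix $s_0\in(0,1]$ and suppose that, for infinitely many $d$, some compatible $\mathbf a$ has $s_{\mathbf a}>s_0$. Let $\xi$ be a uniformly chosen entry of $\mathbf a$. Then $M_{\mathbf a}/d$ is the distribution function of $\log(s_{\mathbf a}G_\xi)$, and (6) shows that $s_{\mathbf a}G_\xi$ converges in law to $Z$. In other words,

$$\mathbb E(1+s_{\mathbf a}x)^{-\xi}\to\mathbb Ee^{-xZ}\qquad(x>0).$$

Since $\mathbb E\xi=m/s_{\mathbf a}$, we have $1-\mathbb E(1+s_{\mathbf a})^{-\xi}\le m\log(1+s_{\mathbf a})/s_{\mathbf a}$. The left-hand side has a positive limit, so $s_{\mathbf a}$ stays bounded. The variables $\xi$ are tight, because $\mathbb E\xi\le m/s_0$. Along a subsequence we obtain $\mathbb Ee^{-xZ}=\mathbb E(1+sx)^{-\xi_\infty}$, with $s_0\le s<\infty$ and $\xi_\infty\ge0$. Letting $x\to\infty$ shows that $\xi_\infty>0$ almost surely, so $Z$ is a gamma shape mixture.

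If $Z$ is not one, Lemma 2 therefore applies with $s_d=s_0$, for every $s_0\in(0,1]$. It gives $\liminf K_d(\varepsilon)^{1/d}\ge\kappa/\sqrt{s_0}$, and $s_0$ is arbitrary. □

The quantitative lower bounds use two properties of $M_{\mathbf a}$. Writing $s=s_{\mathbf a}$, this function has the entire extension

$$M_{\mathbf a}(\zeta)=\sum_{i=1}^d\frac1{\Gamma(a_i)}\int_{-\infty}^0\exp\big\{a_i(\zeta+x-\log s)-e^{\zeta+x}/s\big\}\,\mathrm dx.$$

For real $y$ and $u$, the integrand at $y$ equals the geometric mean of the integrands at $y\pm u$, multiplied by $\exp\{(\cosh u-1)e^{y+x}/s\}$. The Cauchy–Schwarz inequality gives

$$M_{\mathbf a}(y)^2\le M_{\mathbf a}(y-u)\,M_{\mathbf a}(y+u)\exp\{2(\cosh u-1)e^y/s\}. \tag{C.1}$$

Taking moduli under the integral gives

$$|M_{\mathbf a}(y+i\omega)|\le M_{\mathbf a}(y)\exp\{(1-\cos\omega)e^y/s\}. \tag{C.2}$$

Below, all error terms are uniform over compatible $\mathbf a$.

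*Proof of Proposition 2.* (i) Here $M_0(y)=d\exp(-e^{-\beta y})$. Fix $u>0$ and define $y$ by $e^{-\beta y}=e^{-2\beta u}L$. At each of the points $y-u$, $y$, $y+u$, we have $M_0\ge d^{\,1-\exp(-\beta u)}$, and a shift of $2\delta$ changes $\log M_0$ by $O(L\delta)=o(1)$. By (6), $M_{\mathbf a}=(1+o(1))M_0$ at these three points. Inequality (C.1) becomes

$$(\cosh u-1)\,e^y/s_{\mathbf a}\ge(\cosh\beta u-1)\,e^{-\beta y}-o(1).$$

Since $\cosh\beta u-1\ge\beta^2(\cosh u-1)$,

$$\frac1{s_{\mathbf a}}\ge(1-o(1))\,\beta^2e^{-(\beta+1)y}=(1-o(1))\,e^{-2(\beta+1)u}\,\frac{\nu_d}{dm}.$$

Choose $u$ so that $e^{-2(\beta+1)u}>\theta$. For large $d$, every compatible $\mathbf a$ then has $|\mathbf a|>\theta\nu_d$, and $Q_d$ has at most $(\theta r_d)^d$ compatible components. With $s_d=dm/(\theta\nu_d)$, (4) gives $\theta r_d=\sqrt\theta\,\kappa/\sqrt{s_d}$, so Lemma 2 applies.

(ii) Here $\psi(\zeta)=\log\beta-\beta\zeta-e^{-\beta\zeta}$. Put $\ell=1.2L$, and define $y_0$ and $s=s_d$ by $e^{-\beta y_0}=\ell$ and $t_0=5\beta^2\ell$. For $\operatorname{Re}\zeta\ge y_0$,

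$$|\psi'|\le\beta(1+\ell),\qquad|\psi''|\le\beta^2\ell,\qquad|\psi'''|\le\beta^3\ell.$$

As $\beta>1$, (7) holds for large $d$ with $B=\beta$. Also, $\lambda_0=\beta(\ell-1)\ge0$ and $\lambda_0^2/(2t_0)\le\ell/10$. The bound (8) is thus at most $e^{-\ell}+C\beta\ell e^{-0.9\ell}=O(Ld^{-1.08})$. Finally,

$$1/s_d=5\beta^2\ell^{1+\alpha}\le7.2\,\nu_d/(dm).$$

Apply Lemma 3 with $\bar s=0$ and a small $\eta$. The claim follows from (4), since $\sqrt{7.2\,e}<5$ and $7.2<8$. □

*Proof of Proposition 3.* (i) In this case (C.1) would lose a factor $b$, and we use (C.2) instead. Set $\lambda=b/\sigma^2$, so that $L=\sigma^2\lambda^2/2$, and consider the rectangle

$$\mathcal R=\{y+i\omega:\ 1\le y+b\le3,\ 0\le\omega\le4\pi\}.$$

On $\mathcal R$ we have $-\zeta/\sigma^2=\lambda+O(1)$. The entire extension of $M_0$ therefore satisfies, uniformly on $\mathcal R$,

$$M_0(\zeta)=d\varphi(\zeta)\int_{-\infty}^0e^{-\zeta x/\sigma^2-x^2/(2\sigma^2)}\,\mathrm dx=(1+o(1))\,\frac{d\varphi(\zeta)}\lambda.$$

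In particular, $M_0$ has no zero in $\mathcal R$ for large $d$, and

$$|M_0(y+i\omega)|=(1+o(1))\,M_0(y)\,e^{\omega^2/(2\sigma^2)}. \tag{C.3}$$

Let $\mathbf a$ be compatible, and put $g=M_{\mathbf a}/M_0-1$ and $\tau=e^{3-b}/s_{\mathbf a}$. Three estimates hold for large $d$.

- On the bottom side of $\mathcal R$, $M_0$ is at least a constant times $e^\lambda/\lambda$, and a shift of $2\delta$ changes $\log M_0$ by $O(\lambda\delta)$. By (6), $|g|=O(\lambda\delta+L\sqrt\lambda\,e^{-\lambda/2})$ there, so that $|g|\le e^{-\lambda/3}$.
- On all of $\mathcal R$, (C.2) and (C.3) then give $|g|\le3e^{2\tau}$.
- At the centre of $\mathcal R$, $\omega=2\pi$ and the exponential factor in (C.2) equals one. Thus $|M_{\mathbf a}/M_0|\le(1+o(1))e^{-2\pi^2/\sigma^2}$, and $|g|\ge c_\sigma$ for a constant $c_\sigma>0$.

Let $\chi\in(0,1)$ be the harmonic measure of the bottom side seen from the centre. It is an absolute constant, since $\mathcal R$ is a translate of a fixed rectangle. As $\log|g|$ is subharmonic, the two-constants theorem (see *e.g.* Ransford, 1995) gives

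$$\log c_\sigma\le-\chi\lambda/3+\log3+2\tau.$$

Hence $\tau\ge\chi\lambda/7$ for large $d$. This means that $|\mathbf a|\ge\theta_0\nu_d$, with $\theta_0=\chi e^{-3}/7$. For $\theta<\theta_0$, the mixture $Q_d$ thus has at most $(\theta r_d)^d$ compatible components. Lemma 2 applies with $s_d=dm/(\theta_0\nu_d)$, because $\theta r_d\le\sqrt{\theta_0}\,\kappa/\sqrt{s_d}$.

(ii) Here $\psi'(\zeta)=-\zeta/\sigma^2$. Take $y_0=-b-1$, so that $\lambda_0=(b+1)/\sigma^2$, and define $s=s_d$ by $t_0=6\lambda_0$. For $v=\operatorname{Re}\zeta-y_0\ge0$, $|\operatorname{Im}\zeta|\le\pi$ and $b+1\ge5\pi$,

$$|\psi'(\zeta)|\le(b+1+v+\pi)/\sigma^2\le t_0e^v/5.$$

The other two conditions in (7) hold with $B=0$. Both $\varphi(y_0)$ and $P(\log Z\le y_0)$ are $O(d^{-1}e^{-\lambda})$, while $\lambda_0^2/(2t_0)=\lambda/12+O(1)$. Thus (8) is $o(1/d)$. Finally,

$$1/s_d=6\lambda_0e^{b+1}=(6e+o(1))\,\nu_d/(dm).$$

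Apply Lemma 3 with $\bar s=0$ and a small $\eta$. The claim follows from (4), since $e\sqrt6<7$ and $6e<17$. □

## Appendix D. Proof of Corollary 1

Choose $\theta'>\theta$ in the range allowed by part (i) of the relevant proposition, and let $k_d=\lfloor(\theta'r_d)^d\rfloor$. For large $d$, every mixture with at most $k_d$ components is at distance greater than $\varepsilon$ from $H_d$. It is therefore enough to show that $\pi_d(k>k_d\mid\mathbf W_{1:n})\to0$ in probability. We use the usual comparison of the numerator and the denominator in Bayes' formula.

The measure $H_d$ is the law of $\mathbf W=\mathbf Z'/|\mathbf Z'|$, where $\mathbf Z'$ is obtained from $\mathbf Z$ by giving one uniformly chosen coordinate the density $zf(z)/m$. In both models, the logarithms of the ordinary and of the size-biased generator are integrable, and their densities are bounded by some $B_0\ge1$. Conditioning on the chosen index and on $Z'_d$ shows that $(\log(W_i/W_d))_{i<d}$ has density at most $B_0^d$. The density of $H_d$ thus satisfies

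$$h_d(\mathbf w)\le B_0^d\Big/\prod_{i=1}^dw_i.$$

Since $-\log W_i\le L+2\sum_j|\log Z'_j|$, we get $\mathbb E(\log h_d(\mathbf W))_+=O(d^2)$. By Markov's inequality, $\prod_{j\le n}h_d(\mathbf W_j)\le e^{nd^3}$ with probability $1-O(1/d)$.

An admissible mixture with $k=1$ and $\nu\in[1,2]$ has all its parameters equal to $\nu/d\le1$. Its density is everywhere at least $\Gamma(\nu)/\Gamma(\nu/d)^d\ge d^{-d}/2$. Writing $h_Q$ for the density of $Q$, the second part of (5) gives, with probability tending to one,

$$\int\prod_{j\le n}\frac{h_Q}{h_d}(\mathbf W_j)\,\pi_d(\mathrm dQ)\ge e^{-2nd^3}.$$

The same integral restricted to $\{k>k_d\}$ has expectation at most $Ce^{-ck_d}$, by Fubini's theorem and the first part of (5). Since $nd^3=o(k_d)$, Markov's inequality completes the proof. □
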